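# The Price of Versatile Publishing: A Local Lemma for Privacy Rules

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In versatile publishing, one release must satisfy many privacy rules, each protecting an attribute from an adversary who knows certain others. We determine the worst-case cost of an arbitrary rule set, over all publishing methods. We assume that the adversary's prior is the distribution of the table, and that each rule bounds the total variation distance between prior and posterior. The worst case is over tables with unrestricted domains.

The largest fraction of records that can always be kept intact is exactly Shearer's polynomial from the Lovász Local Lemma, on the graph that joins incomparable left-hand sides. It is zero when Shearer's condition fails. When the condition holds, an efficient algorithm attains this fraction, and the number of bits it withholds per record is bounded in terms of the rules and the sensitive domains alone. When the condition fails strictly on left-hand sides that have distinguishing attributes, there are arbitrarily large tables for which no method can publish more than a constant number of bits per record.

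**Keywords:** Privacy preservation, Versatile publishing, Lovász Local Lemma, Sharp threshold

## 1. INTRODUCTION

### 1.1 Motivation

Jin, Zhang, Zhang and Das [8] observed that a data publisher usually faces several privacy requirements at once. They wrote each as a *privacy rule* $Q\nrightarrow S$: someone who knows the left-hand side (LHS) attributes $Q$ of a person should not learn much about attribute $S$. Their reading of the Texas hospital discharge regulations is our running example:

| LHS | Sensitive attributes |
|---|---|
| hospital | race |
| hospital, gender | zipcode |
| ICD-9-CM | gender; zipcode |

They enforced such rules by decomposing the table into Guardian Normal Form, proved that finding the best decomposition is NP-hard, and gave two heuristics. These results concern one family of methods. They do not tell a publisher whether poor utility is the fault of the method or is forced by the rules.

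### 1.2 The Price of a Rule Set

We ask how much utility can be promised from the rules alone, before the data are seen, if every publishing method is allowed. We use the prior-versus-posterior guarantee of [8], with total variation distance and a threshold $t$ for each rule.

For the running example with a common threshold $t$, the fraction of records that can always be kept intact turns out to be
$$\max\{0,\ t^2+t-1\}.$$
For $t<(\sqrt5-1)/2$, some tables allow almost nothing to be published. These are worst-case statements over unrestricted domains, not predictions about the Texas data.

### 1.3 Challenges

To satisfy $Q\nrightarrow S$, a release must confuse a record with decoys that agree with it on $Q$. Each decoy is then a candidate in the eyes of a second adversary, so it needs decoys for the second rule. These need decoys for the first rule, and so on. The question is whether this cascade has finite total weight.

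An algorithm must organize the cascade on every table, although the decoys for one rule can unbalance another. An impossibility proof must exclude every way of sharing decoys, on a finite table whose LHSs overlap in a prescribed pattern.

### 1.4 Outline of Technical Results

We order the LHSs by inclusion and form an alternating sum $Z$ over chains. Our algorithm builds small balanced groups for each LHS and moves a record through them by a random walk that stops with probability $Z$ at each step. For the converse, we build tables from graph covers of large girth. On these tables, every permitted posterior obeys the recurrence that defines $Z$, as an inequality.

### 1.5 Summary of Contributions

All results are for the model of §2.

- We give the exact worst-case retention of every rule set, also in the presence of functional dependencies (Theorem 3.1).
- We attain it with an algorithm whose information loss is independent of the table size and of all non-sensitive domains (Theorem 4.1).
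- We prove near-total loss strictly beyond the threshold for *separated* LHSs (Theorem 5.2). Without functional dependencies, this classifies all rule sets whose thresholds are below $1/2$.
- For tables with conditional independences, we prove a local lemma for arbitrary dependency graphs, and show that it is tight for every graph (Theorem 6.1).

§2 sets up the model and §3 states the formula. §4 and §5 prove its two directions, and §6 treats conditional independence. Related work is in §7, and the longer proofs are in the appendix.

## 2. PRELIMINARIES

### 2.1 Notations

A table $T$ has $n$ rows over a set $\mathcal A$ of attributes. Different rows may hold equal values. We write $x[Q]$ for the values of row $x$ on $Q$. A *$Q$-class* is a maximal set of rows that agree on $Q$. Logarithms have base 2, and $z_+=\max\{z,0\}$.

The target individual is a uniformly random row $X$. A *release* is any finite-valued random variable $Y$ jointly distributed with $X$. It stands for everything published that can be linked to the target. In bucketization, $Y$ is the target's bucket. In randomization, it is the target's perturbed record.

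### 2.2 Privacy Guarantee

The adversary knows the distribution of the table and the publishing method. We instantiate Definition 1 of [8], which follows Kifer [9], with total variation distance.

**DEFINITION 1 (Privacy Rule).** *A release satisfies $Q\nrightarrow S$ with threshold $t\in(0,1)$ if, for every $(q,y)$ of positive probability and every set $B$ of values,*
$$\big|\Pr\{X[S]\in B\mid X[Q]=q,\,Y=y\}-\Pr\{X[S]\in B\mid X[Q]=q\}\big|\le t.$$
*A release is* safe *for a rule set $\mathcal R$ if it satisfies every rule, each with its own threshold.*

### 2.3 Utility Measures

Against this adversary, a freshly drawn row reproduces the aggregate distribution at no privacy cost. We therefore measure what survives of the individual record.

**DEFINITION 2 (Retention and Loss).** *The* retention *of $Y$ is $\max_g\Pr\{g(Y)=X\}$. Its* loss *is $H(X\mid Y)$.*

The loss is the expected KL-divergence between the true row and the analyst's posterior. For a bucketization, retention is the reciprocal of the average bucket size, and loss is the average over rows of the logarithm of the bucket size.

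## 3. THE CHAIN POLYNOMIAL

Let $\Sigma$ be a possibly empty set of functional dependencies (FDs). Define
$$\rho(\mathcal R,\Sigma)=\inf_{T\text{ satisfying }\Sigma}\ \ \sup_{Y\text{ safe}}\ \text{retention}(Y).$$

Replacing each LHS by its closure under $\Sigma$ does not change its classes. A rule whose sensitive attribute lies in that closure holds automatically, and we discard it. We assume that some rule remains.

Let $Q_1,\dots,Q_c$ be the distinct remaining closures. Let $t_j$ be the smallest threshold of a rule with LHS $Q_j$, and put $\lambda_j=1-t_j$. Order $P=\{1,\dots,c\}$ by $j<k$ iff $Q_j\subsetneq Q_k$, and write ${\uparrow}j=\{k:k>j\}$. A set $U\subseteq P$ is an *up-set* if ${\uparrow}j\subseteq U$ for all $j\in U$.

**DEFINITION 3 (Chain Polynomial).** *For $J\subseteq P$, let*
$$Z(J)=\sum_{\text{chains }C\subseteq J}\ \prod_{j\in C}(-\lambda_j),$$
*where the empty chain contributes 1. The rule set is* subcritical *if $Z(U)>0$ for every up-set $U$.*

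**LEMMA 1.** *Let $r_j=\lambda_jZ({\uparrow}j)$. If $j$ is minimal in an up-set $U$, then*
$$Z(U)=Z(U\setminus j)-r_j. \tag{1}$$
*Hence $Z(U)=1-\sum_{j\in U}r_j$ for every up-set $U$.*

PROOF. A chain in $U$ that contains $j$ consists of $j$ and an arbitrary chain in ${\uparrow}j$. This gives (1). Since $U\setminus j$ is an up-set, we can iterate. □

Thus $r_j=\lambda_j(1-\sum_{k>j}r_k)$, and the rule set is subcritical iff all $r_j>0$ and $\sum_jr_j<1$. Given the order, this test takes $O(c^2)$ operations.

**THEOREM 3.1 (Price of a Rule Set).** *If the rule set is subcritical, then $\rho(\mathcal R,\Sigma)=Z(P)$. Otherwise $\rho(\mathcal R,\Sigma)=0$.*

The two directions are Theorems 4.1 and 5.1. In the running example, the only nested pair is {hospital} ⊂ {hospital, gender}. So $Z(P)=1-3\lambda+\lambda^2=t^2+t-1$.

**COROLLARY 3.1.1.** *A rule set is subcritical iff $Z(J)>0$ for all $J\subseteq P$.*

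PROOF. Dropping rules cannot decrease $\rho$. By the theorem, every subfamily of a subcritical family is therefore subcritical. The converse is immediate. □

**Connection with the Local Lemma:** Chains are the independent sets of the graph that joins incomparable LHSs. The condition in the corollary is thus Shearer's condition [20], the optimal hypothesis of the Lovász Local Lemma, for events of probabilities $\lambda_j$ on this graph. For example, it holds if each LHS is incomparable with at most $\Delta$ others and all $\lambda_j\le 1/(e(\Delta+1))$; see [18].

**Connection with Functional Dependencies:** Jin et al. left open how to defend against an adversary who knows FDs. Their question was posed for $\ell$-diversity. Under Definition 1, the adversary knows every FD of the table, and Theorem 3.1 shows that FDs affect the price only through the closures of the LHSs.

## 4. A WORST-CASE OPTIMAL ALGORITHM

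### 4.1 Basic Ideas

As in Anatomy [21], we split each $Q_j$-class into small groups, here allowing a row to be divided fractionally among groups. A *$j$-step* replaces a row by a random member of one of its groups. The algorithm repeatedly takes a $j$-step with probability $r_j$ and stops with probability $Z(P)$. For the running example with $t=3/4$, the three step probabilities are $3/16$, $1/4$ and $1/4$, and the stopping probability is $5/16$.

A $j$-step may be followed by steps for larger LHSs. These stay in the $Q_j$-class but can change the sensitive value. We therefore process larger LHSs first, and choose the groups for $j$ to be balanced *after* those later steps.

### 4.2 Algorithm Chain Walk

Let $D$ be the sum of the domain sizes of the sensitive attributes. Suppose symmetric stochastic $n\times n$ matrices $M_k$ have been built for all $k$ in an up-set $U$. Put
$$M_U=\sum_{k\in U}r_kM_k,\qquad K_U=Z(U)(I-M_U)^{-1}=Z(U)\sum_{i\ge0}M_U^i .$$
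For a subcritical rule set, Lemma 1 shows that the series converges and that $K_U$ is symmetric and stochastic.

**Algorithm 1: Chain Walk**

1. For each $j$, processing larger LHSs first:
   - (a) For each row $x$, let $\varphi(x)$ list the distributions, under $K_{\uparrow j}(x,\cdot)$, of the sensitive attributes of the rules with LHS $Q_j$.
   - (b) For each $Q_j$-class $E$, let $p_E$ be the average of $\varphi$ on $E$. Write the indicator of $E$ as a sum of at most $|E|$ nonzero vectors $w\ge0$, called groups. Each must have at most $D$ nonzero entries and satisfy $\sum_xw(x)(\varphi(x)-p_E)=0$.
   - (c) Set $M_j(x,x')=\sum_w w(x)w(x')/\|w\|_1$, summing over the groups of all $Q_j$-classes.
2. For the target row $X$, publish a row $Y$ drawn from $K_P(X,\cdot)$.

**THEOREM 4.1.** *For every subcritical rule set and every table satisfying $\Sigma$, Chain Walk uses polynomially many arithmetic operations and produces a safe release. The row $Y$ has the same distribution as $X$, and*
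$$\Pr\{Y=X\}\ge Z(P),\qquad H(X\mid Y)\le\frac{\log(2cD^2)}{Z(P)}.$$

PROOF. *The groups exist.* The vectors $\varphi(x)$ lie in an affine space of dimension at most $D-1$. Start with the indicator of $E$ as the remainder. It satisfies the equation in (b). While the remainder is nonzero, Carathéodory's theorem gives a nonzero solution $w\ge0$ supported on at most $D$ rows of its support, and linear algebra finds one. Subtract the largest multiple of $w$ that keeps the remainder nonnegative. The equation still holds and the support shrinks, so at most $|E|$ rounds are needed.

The matrix $M_j$ is symmetric and stochastic. It preserves $Q_j$-classes and has at most $nD^2$ nonzero entries.

*Privacy.* The matrix $K_{\uparrow j}$ is doubly stochastic and preserves $Q_j$-classes. Hence $p_E$ lists the prior distributions on $E$. By (b), for every $x\in E$, each attribute protected from $Q_j$ has exactly its prior distribution under $(M_jK_{\uparrow j})(x,\cdot)$.

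Write $K=K_P$. From $K(I-M_P)=Z(P)I$ we get, entrywise,
$$K(I-M_{\uparrow j})=Z(P)I+K(M_P-M_{\uparrow j})\ \ge\ r_jKM_j .$$
Multiplying on the right by the nonnegative matrix $K_{\uparrow j}/Z({\uparrow}j)$ gives
$$K\ \ge\ \lambda_jKM_jK_{\uparrow j}. \tag{2}$$
By symmetry, the posterior of $X$ given $Y=y$ is $K(y,\cdot)$. Sum row $y$ of (2) over the $x\in E$ with $x[S]=s$, and divide by $K(y,E)$. This yields
$$\Pr\{X[S]=s\mid X\in E,Y=y\}\ \ge\ \lambda_j\Pr\{X[S]=s\mid X\in E\}. \tag{3}$$
So the total variation distance is at most $1-\lambda_j=t_j$.

*Utility.* Since $K$ is doubly stochastic, $Y$ is uniform and $H(X\mid Y)=H(Y\mid X)$. Put $z=Z(P)$. Then $K\ge zI$, which gives the retention bound.

The row $Y$ is the end of a walk with step matrix $M_P/(1-z)$. Its length is an independent geometric variable whose mean and entropy are both at most $1/z$. Each step starts at a uniform row, and the step matrix has at most $ncD^2$ nonzero entries. By Jensen's inequality, a step has conditional entropy at most $\log(cD^2)$. Hence $H(Y\mid X)\le(1+\log(cD^2))/z$. □

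## 5. LIMITS OF VERSATILE PUBLISHING

### 5.1 Basic Ideas

We view a posterior as a probability distribution $w$ on the edges of a bipartite graph. The weight $w(v)$ of a vertex is the total weight of its edges. For $\alpha,\tau>0$, call $w$ *$(\alpha,\tau)$-balanced* if every edge carries at most a fraction $\alpha$ of the weight of its left end and at most a fraction $\tau$ of the weight of its right end.

**LEMMA 2.** *Let $w$ be $(\alpha,\tau)$-balanced on a finite or countable bipartite graph of girth greater than $4L$, where $L$ is a positive integer. Then every left vertex $v$ has*
$$w(v)\le\Big(1-\frac{1-\tau}{\alpha}\Big)_++\frac1L .$$

PROOF. Let $m_i$ be the weight of the edges between distances $i-1$ and $i$ from $v$, so $m_1=w(v)$. For $1\le i\le2L$, each vertex at distance $i$ has exactly one edge leading back. Hence $m_i\le\tau(m_i+m_{i+1})$ for odd $i$, and $m_i\le\alpha(m_i+m_{i+1})$ for even $i$.

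Choose $l\in\{1,\dots,L\}$ with $m_{2l+1}\le1/L$, and let $s=m_1+\dots+m_{2l}\le1$. Adding the first $2l$ inequalities gives $s\le\tau s+\alpha(s-m_1+m_{2l+1})$. Solving for $m_1$ proves the claim. □

With $\tau=t_j$ and $\alpha=Z(U\setminus j)/Z({\uparrow}j)$, equation (1) turns the main term into $Z(U)_+/Z(U\setminus j)$. We need one table on which the lemma applies at every step of this recurrence.

### 5.2 Tables that Match the Algorithm

Let $N_j=P\setminus(\{j\}\cup{\uparrow}j)$. For an integer $d\ge2$, put $\tau_j=t_j+1/d$.

**DEFINITION 4 (System).** *A* $d$-system *is a random tuple $W=(W_j)_{j\in P}$, uniform on a finite set $\Omega$, in which each $W_j$ has a component $B_j$ that is uniform on $d$ values and independent of $W_{N_j}$.*

*For an up-set $U$, a distribution $\mu$ on $\Omega$ is* $U$-admissible *if $W_{P\setminus U}$ is constant under $\mu$, and $\mu(B_j=b\mid W_{N_j})\le\tau_j$ for all $j\in U$ and all $b$.*

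**LEMMA 3.** *Suppose $Z(U)>0$ for every up-set $U\ne P$. There are $d$-systems and numbers $\varepsilon_d\to0$ such that, for all up-sets $U'\subsetneq U$, every $U$-admissible $\mu$ satisfies*
$$\max_w\ \mu(W_{U\setminus U'}=w)\le\frac{Z(U)_+}{Z(U')}+\varepsilon_d. \tag{4}$$

Appendix A.1 contains the proof.

**THEOREM 5.1.** *For every $\varepsilon>0$, there is a table with distinct rows that satisfies $\Sigma$ and has the following property. For every safe release and all $x,y$, the probability $\Pr\{X=x\mid Y=y\}$ is at most $Z(P)+\varepsilon$ if the rule set is subcritical, and at most $\varepsilon$ otherwise.*

PROOF. If the rule set is not subcritical, keep only the rules of an inclusion-minimal up-set with $Z\le0$, and call that up-set $P$. Dropping rules only helps the publisher. Lemma 3 now applies in both cases.

Take $\Omega$ as the set of rows, and give attribute $a$ the value
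$$(W_i:\ a\notin Q_i). \tag{5}$$
Consider an FD $F\to a$. If $a\notin Q_i$, then $F\not\subseteq Q_i$ because $Q_i$ is closed, so some attribute of $F$ holds $W_i$. The table therefore satisfies $\Sigma$.

Together, the attributes of $Q_j$ hold exactly the $W_i$ with $Q_j\not\subseteq Q_i$, that is, $W_{N_j}$. The sensitive attribute of the strictest rule with LHS $Q_j$ holds $W_j$. Thus the rows are distinct. Applying Definition 1 to the events $B_j=b$ shows that every posterior is $P$-admissible. Now use (4) with $U=P$, $U'=\emptyset$ and $d$ large. □

### 5.3 Beyond the Threshold

Zero retention might still leave most of each record publishable. We now rule this out under a condition on the LHSs.

**DEFINITION 5 (Separation).** *A set $J\subseteq P$ is* separated *if each $j\in J$ has a* witness *attribute $a_j\in Q_j$ such that, for $k\in J$, $a_j\in Q_k$ implies $Q_j\subseteq Q_k$.*

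Any two incomparable LHSs are separated. So is the running example, with witnesses hospital, gender and ICD-9-CM.

**THEOREM 5.2 (Near-Total Loss).** *Let $\Sigma=\emptyset$, and suppose that $Z(J)<0$ for some separated $J\subseteq P$. Then there are a constant $C$ and tables with $n$ distinct rows, for arbitrarily large $n$, on which every safe release has*
$$H(X\mid Y=y)\ge\log n-C\quad\text{for all }y.$$
*In particular, $I(X;Y)\le C$. Every attribute other than the witnesses takes at most $C$ values.*

The proof is in Appendix A.2. On these tables, every bucket of a safe bucketization contains a constant fraction of all rows.

Suppose that $P$ is separated by non-sensitive witnesses. Then the hard tables have bounded sensitive domains, and Theorems 4.1 and 5.2 give an all-or-nothing transition. Under Shearer's condition, all but $O(1)$ of the $\log n$ bits of a record can be published. When the condition fails strictly, some tables allow only $O(1)$ bits.

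**COROLLARY 5.2.1.** *Let $\Sigma=\emptyset$, and let all thresholds be below $1/2$. If the LHSs form a chain, then Theorem 4.1 applies with $Z(P)=\prod_jt_j$. Otherwise the conclusion of Theorem 5.2 holds.*

PROOF. On a chain, $Z(J)=\prod_{j\in J}(1-\lambda_j)$. An incomparable pair has $Z=1-\lambda_i-\lambda_j<0$. □

**Other Distances:** The algorithm achieves the pointwise bound (3). The impossibility proofs use only that an event of prior probability $1/d$ has posterior probability at most $t+o(1)$. Our results therefore hold for any guarantee that lies between these two. One example is $D_{\rm KL}(\text{prior}\,\|\,\text{posterior})\le b$, with $t=1-2^{-b}$.

## 6. TABLES WITH CONDITIONAL INDEPENDENCE

On a particular table, incomparable LHSs need not conflict. Call a graph $G$ on $P$ a *dependency graph* of $T$ if, whenever $i\ne j$ are not adjacent, $X[Q_i]$ and $X[Q_j]$ are independent given $X[Q_i\cap Q_j]$. The incomparability graph always qualifies. Define $Z_G(J)$ as in Definition 3, with independent sets of $G$ in place of chains. Shearer's condition is that $Z_G(J)>0$ for all $J\subseteq P$.

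**THEOREM 6.1 (Local Lemma for Privacy Rules).**

*(i) If $T$ has a dependency graph $G$ satisfying Shearer's condition, then some safe release has retention at least $Z_G(P)$.*

*(ii) Take any graph $G$ on $c$ vertices and the rules $\mathcal A\setminus\{A_j\}\nrightarrow A_j$ on $c$ attributes, with any thresholds. For every $\varepsilon>0$, there is a table with dependency graph $G$ on which every safe release has retention at most $Z_G(P)+\varepsilon$ if Shearer's condition holds, and at most $\varepsilon$ if it fails.*

The proof is in Appendix A.3. For independent attributes, $G$ can be taken to have no edges, and (i) gives retention $\prod_jt_j>0$ at all thresholds. The collapse in §5 is therefore caused by correlation.

## 7. RELATED WORK

The rule framework is due to Jin et al. [8], and Pei et al. [15] earlier considered several quasi-identifiers. Definition 1 is a conditional form of $t$-closeness [12]. Treating a release as a channel with a known prior follows [5, 17], and distribution-preserving randomization goes back to invariant PRAM [6]. Kifer and Machanavajjhala [10] proved that privacy and utility are incompatible when nothing is assumed about the prior. Our impossibility results hold for one prior that the publisher knows.

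Two earlier bounds are closest to ours. Rassouli, Rosas and Gündüz [16] find, by linear programming, an optimal release that is independent of several variables. They bound the least possible loss by the logarithm of the number of constraints. Our groups use the same small-support idea. Applied to a whole rule set, however, that bound grows with the number of LHS classes, and our theorems address when such growth can be avoided. Alvim et al. [1] bound the probability of a correct guess under differential privacy by a weighted count of vertices at each distance in a symmetric graph. The cascade of §1.3 is a count of this kind, but our constraints apply to whole classes and our tables are arbitrary.

The polynomial and its role in the local lemma are due to Shearer [20]; see also Scott and Sokal [18]. Resampling algorithms for that lemma appear in [11, 13]. The same polynomial governs partially commutative monoids [3] and the growth of graph products [4]. Our hard tables draw on random graph covers [2] and are close in spirit to Otto's highly acyclic structures [14]. We know of no earlier link between Shearer's condition and the utility of data publishing.

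## 8. CONCLUSION

Under a known prior and total variation thresholds, the worst-case retention of a rule set is determined by its thresholds and the inclusion order of its LHSs. It equals Shearer's polynomial where Shearer's condition holds, and a random walk through small groups attains it.

Three limitations remain. Near-total loss is proved only for separated LHSs and strictly negative $Z$; in the other cases outside Shearer's condition we prove only that retention vanishes. The hard tables are very large, and the exact thresholds for fixed small domains are open. Finally, our formula does not cover absolute guarantees such as $\ell$-diversity.

## APPENDIX

## A. PROOFS

### A.1 Proof of Lemma 3

All $o(1)$ terms refer to $d\to\infty$ and are uniform in $\mu$. Let $j$ be minimal in an up-set $U$. A system has *property $(U,j)$* if every $U$-admissible distribution gives each value of $W_j$ probability at most $Z(U)_+/Z(U\setminus j)+o(1)$.

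**The properties imply (4).** Let $\mu$ be $U$-admissible, and choose $j$ minimal in $U\setminus U'$. Since $U'$ is an up-set, $j$ is minimal in $U$. Hence $j\in N_k$ for all $k\in U\setminus j$, and conditioning $\mu$ on $W_j$ gives a $(U\setminus j)$-admissible distribution. Repeat until $U'$ is reached. The product of the bounds telescopes to (4). This uses only properties $(V,k)$ with $V\subseteq U$.

**Extensions preserve the properties.** Suppose a system $W'$ is obtained by appending components to the variables $W_i$, keeping the same $B_i$. By averaging, an admissible distribution for $W'$ projects to an admissible distribution for $W$. A value of $W'_j$ is no more likely than its projection. So every property of $W$ holds for $W'$.

**Adding one property.** Start with independent variables $W_j=B_j$, and treat the pairs $(U,j)$ in order of increasing $|U|$. Put $V=U\setminus j$. Then $N_j$ is the disjoint union of $P\setminus U$ and $V\setminus{\uparrow}j$.

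If $V={\uparrow}j$, admissibility gives the bound $\tau_j=Z(U)/Z(V)+1/d$ directly.

Otherwise $N_j\neq\emptyset$. Form the bipartite graph whose edges are the values $e$ of $(W_j,W_{N_j})$, with left end $W_j$ and right end $W_{N_j}$. Free groups are residually finite. So there is a finite group $\Lambda$ with elements $g_e$ that satisfy no nonempty reduced relation of length at most $4d$.

For each $i\in N_j$, append an independent uniform $u_i\in\Lambda$ to $W_i$. Let $v$ be their product in a fixed order, and append $u_j=vg_e$ to $W_j$. Call the result $W'$.

This is again a $d$-system. It is uniform on a copy of $\Omega\times\Lambda^{N_j}$. If $N_k$ omits some member of $N_j\cup\{j\}$, the new components of $W'_{N_k}$ are uniform and independent of $W$. If $N_k$ contains them all, the new components are a function of $W_{N_k}$ and independent randomness. In both cases $B_k$ remains independent of $W'_{N_k}$.

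Now consider the graph with left vertices $(W_j,u_j)$, right vertices $(W_{N_j},v)$ and edges $(e,v)$. Distinct edges at a vertex have distinct labels $e$. A cycle therefore gives a reduced relation $g_{e_1}g_{e_2}^{-1}g_{e_3}\cdots=1$, so the girth exceeds $4d$.

A $U$-admissible distribution for $W'$ induces weights on these edges.

- A right vertex is a function of $W'_{N_j}$, and an edge determines $B_j$. So an edge carries at most a fraction $\tau_j$ of its right end.
- Given a left vertex, the distribution is $V$-admissible, and an edge determines $W_{V\setminus\uparrow j}$. Apply (4), already established for $V$, to its projection on the old system. It shows that an edge carries at most a fraction $\alpha=Z(V)/Z({\uparrow}j)+o(1)$ of its left end.

By Lemma 2 with $L=d$ and by (1), each value of $W'_j$ has probability at most
$$\Big(1-\frac{\lambda_jZ({\uparrow}j)}{Z(V)}\Big)_++o(1)=\frac{Z(U)_+}{Z(V)}+o(1).$$
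This is property $(U,j)$. The number of pairs does not depend on $d$, so the lemma follows. □

### A.2 Proof of Theorem 5.2

Let $G$ be a finite simple bipartite graph. An *$h$-fold cover* is specified by a permutation $\sigma_e$ of $\{1,\dots,h\}$ for each edge $e$. Its edge $(e,s)$ joins copy $s$ of the right end of $e$ to copy $\sigma_e(s)$ of the left end.

**LEMMA 4.** *If $\alpha+\tau<1$, there is a constant $C_0=C_0(G,\alpha,\tau)$ with the following property. For every $h$, there is an $h$-fold cover on which every $(\alpha,\tau)$-balanced distribution has entropy at least $\log h-C_0$.*

PROOF. Let $G$ have $\nu$ vertices and degrees at most $\Delta$, where $\Delta\ge2$. Choose $\eta\in(0,1]$ with $\gamma=(1+\eta)(\alpha+\tau)<1$. Choose $\delta>0$ with $\mathrm e^3\nu\delta^\eta\le1/3$.

Take independent uniform permutations. Let $1\le s\le\delta h$ and $k=\lceil(1+\eta)s\rceil$, so that $k\le h/2$. Any $k$ specified edges are all present with probability at most $(2/h)^k$. The probability that some $s$ vertices span at least $k$ edges is thus at most
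$$\Big(\frac{\mathrm e\nu h}{s}\Big)^s\Big(\frac{\mathrm es^2}{2k}\Big)^k\Big(\frac2h\Big)^k\le\big(\mathrm e^3\nu(s/h)^\eta\big)^s\le3^{-s}.$$
These bounds sum to less than 1. Fix a cover in which every set of $s\le\delta h$ vertices spans at most $(1+\eta)s$ edges.

Let $w$ be balanced, and let $m(v)$ be the largest edge weight at $v$. Put
$$F(\theta)=\sum_e(w(e)-\theta)_+,\qquad \theta_0=\frac{2}{\delta h},$$
where $e$ now ranges over the edges of the cover. For $z\ge\theta_0$, the edges of weight above $z$ have at most $\delta h$ endpoints. Their number is therefore at most $(1+\eta)\,|\{v:m(v)>z\}|$. Integrating over $z\ge\theta$ gives, for $\theta\ge\theta_0$,
$$F(\theta)\le(1+\eta)\sum_v(m(v)-\theta)_+ .$$
At a left vertex,
$$m(v)\le\alpha w(v)\le\theta+\alpha\sum_{e\ni v}(w(e)-\theta/\Delta)_+ .$$
The same holds at a right vertex with $\tau$ in place of $\alpha$. Hence $F(\theta)\le\gamma F(\theta/\Delta)$. Since $F\le1$, we get $F(\theta_0\Delta^i)\le\gamma^{i+1}$ for all $i\ge0$.

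The edges of weight above $2\theta_0\Delta^i$ thus have total weight at most $2\gamma^{i+1}$. Summing these tails,
$$\sum_ew(e)\log\frac{w(e)}{2\theta_0}\le\frac{2\log\Delta}{1-\gamma}.$$
So the entropy is at least $\log(\delta h/4)-2\log\Delta/(1-\gamma)$. □

PROOF OF THEOREM 5.2. Multiply all $\lambda_j$ by a factor slightly below 1, chosen so that $Z(J)$ stays negative and no $Z(J')$ is zero. This only relaxes the rules. Keep only the rules of an inclusion-minimal subset of $J$ with negative $Z$, and call that subset $P$. It is separated, and Lemma 3 applies to it.

Fix a minimal $j\in P$ and let $V=P\setminus j$. By (1), $Z(V)/Z({\uparrow}j)<\lambda_j$. In particular, $V\ne{\uparrow}j$. Fix a system $\Omega$ from Lemma 3 with $d$ so large that $\alpha=Z(V)/Z({\uparrow}j)+\varepsilon_d$ satisfies $\alpha+\tau_j<1$. Let $G$ be the graph of the values $e=(W_j,W_{N_j})$, and take the $h$-fold cover from Lemma 4.

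The rows are the pairs $(W,v)\in\Omega\times\{1,\dots,h\}$. Put $u=\sigma_e(v)$, and define labels
$$L_j=(W_{N_j},v),\qquad L_k=(W_{N_k},u)\quad(k\ne j).$$
If $i<k$, then $L_k$ determines $L_i$. For $i\ne j$, this holds because $N_i\subseteq N_k$. For $i=j$, we have $N_j\cup\{j\}\subseteq N_k$, so $L_k$ determines $e$ and then $v=\sigma_e^{-1}(u)$.

Give each attribute the value (5), and append $L_k$ to the witness $a_k$. The rows are distinct, and non-witness attributes take at most $|\Omega|$ values. By separation, $Q_k$ holds exactly the labels $L_i$ with $i\le k$, together with $W_{N_k}$. Its classes are therefore the level sets of $L_k$.

Each of $u$ and $v$ is independent of $W$, so $B_k$ is uniform given $L_k$. Every posterior $\mu$ of a safe release thus satisfies $\mu(B_k=b\mid L_k)\le\tau_k$.

The posterior induces a distribution on the edges $(e,v)$ of the cover. The right end of an edge is $L_j$, so the edge carries at most a fraction $\tau_j$ of it. Given the left end $(W_j,u)$, the distribution of $W$ is $V$-admissible, because $j\in N_k$ for all $k\in V$. By (4), the edge carries at most a fraction $\alpha$ of its left end.

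Lemma 4 now gives $H(\mu)\ge\log h-C_0=\log n-\log|\Omega|-C_0$. □

### A.3 Proof of Theorem 6.1

**Part (i).** A *trace* is a word over $P$, taken up to exchanges of consecutive letters that are not adjacent in $G$. Its weight $\lambda^\omega$ is the product of $\lambda_j$ over its letters. Traces form a cancellative monoid. Under Shearer's condition,
$$\sum_\omega\lambda^\omega=1/Z_G(P).$$
The formal identity is due to Cartier and Foata [3]. The series converges because Shearer's condition excludes zeros of the polynomial in the closed polydisc with radii $\lambda_j$ [18].

Let $E_j$ be the matrix that replaces a row by a uniform row of its $Q_j$-class. For non-adjacent $i$ and $j$, both $E_iE_j$ and $E_jE_i$ resample within the $(Q_i\cap Q_j)$-class. The product $E_\omega$ along a trace is therefore well defined, and
$$K=Z_G(P)\sum_\omega\lambda^\omega E_\omega$$
is doubly stochastic. Let $\Pr\{Y=y,X=x\}=K(y,x)/n$. The map $\omega\mapsto\omega j$ is injective, so $K\ge\lambda_jKE_j$. This gives (3) as before. The empty trace gives $\Pr\{Y=X\}\ge Z_G(P)$.

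**Part (ii).** Let $J=P$ if Shearer's condition holds. Otherwise let $J$ be a minimal set with $Z_G(J)\le0$. Let $Z'$ denote $Z_G$ with each $\lambda_j$ replaced by $1-\tau_j=\lambda_j-1/d$. Fix $d$ so large that $Z'$ is positive on the proper subsets of $J$ and $Z'(J)_+<Z_G(J)_++\varepsilon$.

Let $\Gamma$ be the free product of cyclic groups $\Gamma_1,\dots,\Gamma_c$ of order $d$, modulo the relations that $\Gamma_i$ and $\Gamma_j$ commute when $i$ and $j$ are not adjacent. Let $\Gamma_U$ be generated by the factors in $U$, and let $\pi_U$ be the retraction onto $\Gamma_U$ that kills the other factors.

*A bound on $\Gamma$.* Let $\mu$ be a measure on $\Gamma$ of total mass at most 1 with
$$\mu(x)\le\tau_j\,\mu(x\Gamma_j)\quad\text{for all }x\text{ and }j. \tag{6}$$
We show by induction on $|U|$ that, for $j\in U\subseteq J$ and $V=U\setminus j$,
$$\mu(x\Gamma_V)\le\frac{Z'(U)_+}{Z'(V)}\,\mu(x\Gamma_U). \tag{7}$$

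Let $V'$ consist of the members of $V$ not adjacent to $j$. Then $Z'(U)=Z'(V)-(1-\tau_j)Z'(V')$. The presentation shows that $\Gamma_U$ is the amalgamated product of $\Gamma_V$ and $\Gamma_{V'}\times\Gamma_j$ over $\Gamma_{V'}$. By [19], the cosets of these three subgroups inside $x\Gamma_U$ are the left vertices, right vertices and edges of a tree.

Summing (6) shows that an edge carries at most a fraction $\tau_j$ of its right end. By induction and telescoping, it carries at most a fraction $Z'(V)/Z'(V')$ of its left end. If $\mu(x\Gamma_U)>0$, normalize and apply Lemma 2 with $L\to\infty$ to get (7). Otherwise (7) is trivial. Telescoping once more gives $\mu(1)\le Z'(J)_+$.

*Finite tables.* Graph products of finite groups are residually finite [7]. For each $L\ge1$, choose a normal subgroup $N$ of finite index whose quotient map is injective on the products of at most $L$ elements of $\bigcup_j\Gamma_j$. Replace $N$ by $\bigcap_U\pi_U^{-1}(N)$. Since $\pi_U\pi_{U'}=\pi_{U\cap U'}$, all retractions now descend to $\Gamma/N$. Consequently $\Gamma_U\cap\Gamma_{U'}=\Gamma_{U\cap U'}$ holds in the quotient.

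Let the rows be the elements $x\in\Gamma/N$, and let $A_j$ hold the coset $x\Gamma_{P\setminus j}$. The rows are distinct, and the $Q_j$-classes are the cosets $x\Gamma_j$. Each class has $d$ rows with different values of $A_j$, so every posterior of a safe release satisfies (6).

For non-adjacent $i$ and $j$, a $(Q_i\cap Q_j)$-class is a $d\times d$ grid whose lines are the $Q_i$-classes and the $Q_j$-classes. Thus $G$ is a dependency graph of the table.

Suppose that, for every $L$, some such posterior has an atom of mass above $Z_G(J)_++\varepsilon$. Left translation preserves (6), so we may move that atom to the identity. Pull each posterior back to the ball of radius $L$ in $\Gamma$, and take a pointwise limit along a subsequence. The limit satisfies (6), has total mass at most 1, and has $\mu(1)>Z'(J)_+$. This contradicts the bound on $\Gamma$, so the table for some $L$ has the required property. □
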